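# Cooperative Load Estimation without a Common Frame: Circle Points and Cognate Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents holding a planar load can identify it from their contact velocities and wrenches if they share a reference frame. We ask what they can learn when each has its own constant, unknown heading, and possibly its own unit of length. For noise-free data and any number $n\ge2$ of agents, we find all explanations of the velocity readings. Pure translations and rotations about a fixed point have infinitely many, and every other motion has at most three. Each false explanation arises from a point of the moving plane that travels on a circle. When there are three, they are the Roberts–Chebyshev cognates of a four-bar linkage. If the agents apply no torques and do not squeeze or stretch the load, the false explanations also fit the force readings, in general with the wrong mass. We give a distributed procedure that lists the explanations on any connected network. We also prove that one constant push, chosen at random by each agent, almost surely makes the frames and the load identifiable.

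## I. Introduction

This paper determines when a team can use the load it carries as its only compass.

Franchi, Petitti and Rizzo [1] showed how networked agents can estimate the geometry, inertia and velocity of a planar load from their own wrenches and contact velocities. Their first step subtracts the velocities of two neighbors, which must therefore be expressed in one frame. They remark that such a frame could come from communication or from additional sensors. Communication can only redistribute what has been measured, so the question is whether the measurements determine the frames.

We prove the following for constant private frames and exact, synchronous data.

*(i)* Unless the load only translates or only turns about a fixed point, the velocities have at most three explanations, all given by explicit formulas.

*(ii)* With the same two exceptions, three or more agents who share a unit of length face an ambiguity exactly when their contact points lie on a circle whose center moves on a circle.

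*(iii)* Force readings do not remove these ambiguities if the agents apply no torques and keep the mean pressure in the load at zero.

*(iv)* A finite list of explanations can be computed with local memory and work per round that depend only on the number of neighbors.

*(v)* A local control rule that needs no common frame almost surely yields uniqueness, on an arbitrarily short time window.

*Related works:* Marino and Pierri [2] dispense with explicit communication but keep a common frame. Fan, Weng and Murphey [3] and Zhang et al. [4] do estimate unknown grasp frames, using angular velocity measured at every grasp. Our agents have no angular measurement. Cheng, Wise and Kelly [5] calibrate two planar sensors from linear velocities alone. Their frames turn with the body, the baseline length remains undetermined, and their identifiability criterion is a local rank test. Our frames, like the one in [1], do not turn with the body, and our classification is global. Zhou and Roumeliotis [6] align two odometry frames using measured ranges, whereas no distance is measured here.

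Cognate linkages go back to Roberts [7] and Chebyshev. Sherman, Hauenstein and Wampler [8] construct them by permuting link rotations in complex coordinates, and our formula (4) is an instance of that idea. What is new, to our knowledge, is that this construction accounts for *every* ambiguity of a nondegenerate motion, and that it carries over to the measured forces.

## II. Model and Problem Statement

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. On a window $T=[0,t_f]$ with $t_f>0$, the body point with coordinate $r\in\mathbb C$ is at
$$P_r(t)=p(t)+r\,e(t),\qquad |e(t)|=1,$$
where $p$ and $e$ are $C^2$. A body point is any point of the moving plane, whether or not the load covers it. The angular rate $\omega$ is defined by $\dot e=\iota\omega e$.

The $n\ge2$ agents hold distinct body points $r_1,\dots,r_n$, with paths $p_i=P_{r_i}$. The center of mass has coordinate $r_C$ and path $p_C$. Let $p_G$ be the mean of the $p_i$, and put $z_i=p_i-p_G$ and $z_C=p_G-p_C$. With mass $m>0$, inertia $J>0$, and continuous forces $f_i$ and torques $\tau_i$, the dynamics of [1] are
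$$m\ddot p_C=\sum_i f_i,\qquad J\dot\omega=\sum_i\Big(\operatorname{Im}\big[\overline{(p_i-p_C)}f_i\big]+\tau_i\Big).\tag{1}$$

Agent $i$ has an unknown constant gain $g_i\in\mathbb C\setminus\{0\}$, and it reads
$$w_i=g_i\dot p_i,\qquad h_i=f_i/\bar g_i,\qquad \tau_i.\tag{2}$$
The rule for $h_i$ preserves mechanical power. We consider two models.

- **Model H** has unknown headings: $|g_i|=1$.
- **Model S** has unknown headings and scales: $g_i$ is any nonzero number.

As in [1], the agents know $n$ and communicate over a fixed connected undirected graph. The neighbors of agent $i$ form the set $\mathcal N_i$.

An *explanation* consists of gains $g_i'$ allowed by the model and paths $p_i'=p'+r_i'e'$ of distinct points of a rigid motion, such that $g_i'\dot p_i'=w_i$ on $T$. It is *dynamic* if (1) holds for some $m'>0$, $J'>0$ and $r_C'$, with forces $f_i'=\bar g_i'h_i$ and the same torques.

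We identify explanations that differ by a global change of frame,
$$p_i'\mapsto ap_i'+b,\qquad g_i'\mapsto g_i'/a.$$
Such a change preserves the dynamic property. It divides the mass by $|a|^2$ and leaves the inertia fixed. In Model H, $|a|=1$.

**Problem.** Find all explanations of the readings. Give conditions under which each agent can recover $m$, $J$, $z_i$, $z_C$, $v_C=\dot p_C$ and $\omega$, in its own frame and units, by a distributed computation.

## III. Overview of the Solution

Call the motion *degenerate* if the functions $1,p,e$ are linearly dependent over $\mathbb C$. This means that $e$ is constant (a pure translation) or that some $P_s$ is constant (a rotation about a fixed point).

For a nondegenerate motion, call $s\in\mathbb C$ a *circle point* if
$$P_s=c+\rho\,e_s,\qquad |e_s(t)|=1,\tag{3}$$
for constants $c\in\mathbb C$ and $\rho>0$. The circle is unique, because a nonconstant continuous path contains infinitely many points.

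Section IV matches false explanations with circle points, counts them, and computes them over the network. Section V brings in the forces. Section VI treats more general sensors and spatial loads, and Section VII gives the control rule. Each Result follows from the argument that precedes it. The Propositions are proved at the end.

## IV. Kinematic Phase

### A. Cognate loads

Let $s$ be a circle point that is not a contact point, and fix a length $\ell>0$. Since $p_i=c+\rho e_s+(r_i-s)e$, we have
$$p_i':=\frac{\ell\,(p_i-c)}{r_i-s}=\ell e+\frac{\ell\rho}{r_i-s}\,e_s.\tag{4}$$
The right side is a rigid motion with $p'=\ell e$, $e'=e_s$ and distinct points $r_i'=\ell\rho/(r_i-s)$. With gains $g_i'=g_i(r_i-s)/\ell$, it reproduces every $w_i$.

We call this explanation the *cognate at $s$*. It exchanges the spin of the load with the orbit of $s$. Changing $\ell$ is a global change of frame. In Model H the cognate is allowed exactly when all distances $|r_i-s|$ are equal, and we then take $\ell$ to be that distance.

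### B. There are no other explanations

Take any explanation and put $u_i=g_i/g_i'\neq0$. Integrating $\dot p_i'=u_i\dot p_i$ gives
$$p'+r_i'e'=u_i(p+r_ie)+b_i\tag{5}$$
for some constants $b_i$.

Suppose first that the motion is nondegenerate. Since $r_1'\ne r_2'$, the first two of these equations give
$$e'=\alpha_1p+\alpha_2e+\alpha_3,\qquad p'=\beta_1p+\beta_2e+\beta_3$$
with constant coefficients. Comparing coefficients of $p,e,1$ in (5), we get
$$u_i=\beta_1+\alpha_1r_i',\qquad u_ir_i=\beta_2+\alpha_2r_i',\qquad b_i=\beta_3+\alpha_3r_i'.\tag{6}$$

*Case $\alpha_1=0$.* The $u_i$ are all equal, and $\alpha_2\neq0$ because the $r_i$ are distinct. The infinite set $e(T)$ lies on both circles $|x|=1$ and $|\alpha_2x+\alpha_3|=1$, so $\alpha_3=0$. The $b_i$ are then all equal, and the explanation is the true one.

*Case $\alpha_1\ne0$.* Put $s=\alpha_2/\alpha_1$ and $c=-\alpha_3/\alpha_1$. Then $e'=\alpha_1(P_s-c)$, so $s$ is a circle point with center $c$. By (6), the numbers
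$$a=u_i(r_i-s),\qquad b=b_i+cu_i$$
do not depend on $i$. Some $r_i$ differs from $s$, so $a\ne0$, and hence every $r_i$ differs from $s$. Thus $p_i'=a(p_i-c)/(r_i-s)+b$, which is the cognate at $s$.

Now suppose that the motion is degenerate. For a translation, keep the gains and add arbitrary small constants to the $p_i$. This gives infinitely many different explanations. For a rotation with $P_s$ constant, take $p_i'=u_i(r_i-s)e$ with arbitrary $u_i$ near $1$ on the unit circle. The ratio $u_1/u_2$ is unchanged by a global change of frame, so this again gives infinitely many.

**Result 1.** *A degenerate motion has infinitely many explanations in both models. For a nondegenerate motion, the false explanations are exactly the cognates at:*

- *the circle points that are not contact points, in Model S;*
- *the circle points equidistant from all contact points, in Model H.*

Different points $s$ give different explanations, none of them the true one. Indeed, $u_1/u_2=(r_2-s)/(r_1-s)$ determines $s$ and never equals $1$.

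### C. Number of explanations

**Proposition 1.** *A nondegenerate motion has at most two circle points.*

This is the classical obstruction to guiding a body with three cranks. We include a proof that needs no genericity assumption and allows the motion to switch between branches of a linkage.

Three distinct points have at most one equidistant point, so Result 1 and Proposition 1 give the following count.

**Result 2.** *A nondegenerate motion has at most three explanations in either model. In Model H with $n\ge3$ it has at most two. It then has two if and only if the contact points lie on a circle whose center moves on a circle.*

The bound of three is attained. Take the coupler of a four-bar linkage with distinct ground pivots and unequal side links, whose joints $s_1,s_2$ both move. Its motion is nondegenerate, since a translation would force equal radii and a fixed pivot would force equal centers. In Model S, every grasp avoiding $s_1,s_2$ has three explanations. In Model H, so does a pair of contacts that are mirror images in the line $s_1s_2$.

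In the cognate at $s_1$, both the origin $\ell e$ and the image of $s_2$ under (4) move on circles. That cognate is therefore the coupler of another four-bar, in which $e$ and $e_{s_1}$ have exchanged roles. The similarity $x\mapsto c+(r_i-s_1)x/\ell$ turns it into a four-bar tracing the original path $p_i$. This is the Roberts–Chebyshev construction [7], [8].

### D. Distributed computation of the explanations

Each agent forms $q_i(t)=\int_0^t w_i$ and sends $q_i$ and $w_i$ to its neighbors.

Consider one edge $(i,j)$ in Model S. Every explanation for this pair has a unique representative with $g_i'=1$ and $p_j'(0)=0$. It has the form $p_i'=q_i+d$, $p_j'=\gamma q_j$, where $\gamma=g_i'/g_j'$. The explanations for the pair therefore correspond bijectively to the solutions of
$$|q_i-\gamma q_j+d|=|d|\ \text{ on }T,\qquad \gamma d\ne0.\tag{7}$$

In $\mathbb R^2\times\mathbb C^3\cong\mathbb R^8$, define
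$$\phi=(|q_i|^2,\ |q_j|^2,\ \bar q_iq_j,\ q_i,\ q_j),\qquad \theta=(1,\ |\gamma|^2,\ -2\bar\gamma,\ 2d,\ -2d\bar\gamma).$$
Squaring (7) gives $\phi^\top\theta\equiv0$, which is equivalent to
$$\Big(\int_T\phi\phi^\top dt\Big)\,\theta(\gamma,d)=0.\tag{8}$$
This is a fixed-size system of eight equations of degree at most two in four real unknowns. A similar lifting is used in linkage synthesis [9]. By Results 1 and 2, it has infinitely many solutions with $\gamma d\neq 0$ if the motion is degenerate, and at most three otherwise. In Model H the agents keep only those with $|\gamma|=1$.

Assume that the motion is nondegenerate. To match solutions on different edges, label each one by
$$E=\frac{q_i-\gamma q_j+d}{d}=\frac{e'}{e'(0)}.\tag{9}$$
The label is $e/e(0)$ for the true explanation and $e_s/e_s(0)$ for the cognate at $s$. These functions are distinct and do not depend on the edge. By Result 1 and connectedness, the explanations for the team are exactly the labels that occur on every edge.

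Agent $i$ picks a reference neighbor $j_0$ and compares the labels on $(i,j)$ with those on $(i,j_0)$. The test $\int_T|E-\tilde E|^2=0$ needs only the Gram matrix of $q_i,q_j,q_{j_0}$. The agent keeps the labels common to all its edges.

In each later round, it tells each neighbor which solutions on their shared edge it still keeps. It drops any that a neighbor has dropped. After $k$ rounds it holds the intersection of the initial lists within $k$ hops.

**Result 3.** *With exact data and arithmetic, every agent can decide whether the motion is degenerate. If it is not, then after at most $n-1$ rounds each agent knows the list of explanations, with the values $(\gamma_{ij},d_{ij})$ on its edges. Memory and work per round are $O(|\mathcal N_i|)$.*

The true explanation is never dropped, so an agent with a single candidate already knows that it is correct. No numerical differentiation is needed for the angular rate, since $\dot E=(w_i-\gamma_{ij}w_j)/d_{ij}$ and $\omega=\operatorname{Im}(\bar E\dot E)$.

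## V. Dynamical Phase

### A. Cognates that also fit the forces

Whether the force readings expose a cognate depends on the scalar
$$\sigma=\sum_i\operatorname{Re}\big[\overline{(p_i-p_C)}f_i\big]+J\omega^2.\tag{10}$$
By the mean stress identity of continuum mechanics, $\sigma$ is the integral of the trace of the stress over the load. It is negative when the load is squeezed on average, and positive when it is stretched. The proofs use only the definition (10).

Every motion can be produced with zero torques and any prescribed continuous $\sigma$. Indeed, forces at two distinct points can supply any planar wrench. Adding $k(t)z_i$ to each $f_i$, with $k$ real, leaves that wrench unchanged and adds $k\sum_i|z_i|^2$ to $\sigma$.

Call the motion *rich* if the five real functions
$$1,\quad |\dot p|^2,\quad \operatorname{Re}(\bar{\dot p}\dot e),\quad \operatorname{Im}(\bar{\dot p}\dot e),\quad |\dot e|^2$$
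are linearly independent. Their span does not depend on the choice of body origin.

**Proposition 2.** *Let the motion be nondegenerate and let $\sum_i\tau_i\equiv0$. Consider the cognate (4) at $s$, and put $I_s=J+m|r_C-s|^2$.*

*(a) If $\sigma\equiv0$, the cognate is dynamic, with*
$$m'=\frac{I_s}{\ell^2},\qquad J'=\frac{m\rho^2J}{I_s},\qquad r_C'=\frac{m\rho\ell\,\overline{(r_C-s)}}{I_s}.\tag{11}$$

*(b) Conversely, if the motion is rich and the cognate is dynamic, then $\sigma\equiv0$.*

In Model H, part (a) is an impossibility statement. Whenever it applies and $I_s\ne m\ell^2$, even a centralized estimator with all readings cannot determine the mass. For rich motions with zero total applied torque, part (b) says that any nonzero $\sigma$ eliminates all cognates.

### B. Estimation of the remaining quantities

Suppose that the list of Result 3 has one entry. The agents then know $\gamma_{ij}=g_i/g_j$ and $d_{ij}=g_i(p_i(0)-p_j(0))$. Combining centroid estimation [10] with consensus in different coordinates [3], they run
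$$\dot x_i=\sum_{j\in\mathcal N_i}(\gamma_{ij}x_j-x_i+d_{ij}),\qquad x_i(0)=0,$$
in a separate computation time. The variables $x_i/g_i-p_i(0)$ obey ordinary average consensus, which on a connected graph converges to the initial mean [11]. Hence $x_i\to g_iz_i(0)$, and multiplying by $E$ gives $g_iz_i$.

Next, the agents apply consensus to their records on $T$ to obtain
$$F=\sum_jf_j,\qquad M=\sum_j\big(\operatorname{Im}(\bar z_jf_j)+\tau_j\big).$$
For $F$, they start from $h_i$ and multiply messages from $j$ by $1/\bar\gamma_{ij}$. The limit at agent $i$ is $F/(n\bar g_i)$. For $M$ no conversion is needed, because $\overline{g_jz_j}\,h_j=\bar z_jf_j$.

Now work in the frame of agent $i$, so that $g_i=1$. The agent knows $v_G=\dot p_G=w_i-\iota\omega z_i$. Writing $p_C=p_G+\kappa E$ with $\kappa$ constant and integrating (1) gives
$$m\,[v_G]_0^t+(m\kappa)\,[\dot E]_0^t=\int_0^tF,\qquad J\,[\omega]_0^t=\int_0^t\big(M-\operatorname{Im}(\overline{\kappa E}\,F)\big).\tag{12}$$

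The first equation is linear in $(m,m\kappa)\in\mathbb R\times\mathbb C$. A nonzero difference $(\delta,\eta)$ of two solutions would make $\delta v_G+\eta\dot E$ constant. If $\delta\ne0$, some body point has constant velocity. If $\delta=0$, then $E$ is affine in $t$ and has unit modulus, so it is constant and the motion is degenerate.

Once $\kappa$ is known, the second equation determines $J$ unless $\omega$ is constant. Finally, $z_C=-\kappa E$ and $v_C=v_G+\kappa\dot E$. Least-squares solutions with full column rank depend continuously on the data, which gives the following.

**Result 4.** *Suppose that the explanation is unique, no body point has constant velocity, and $\omega$ is not constant. Then, as the consensus iterations converge, each agent's estimates of $m,J,z_i,z_C,v_C,\omega$ converge to the true values in its own frame and units.*

This phase stores signals over $T$. Its local memory and work per iteration depend on the window and the number of neighbors, but not on $n$.

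## VI. Skewed Sensors and Spatial Loads

A sensor may also have skewed, unequally scaled or mirrored axes. To cover this, let each gain be an arbitrary invertible real $2\times2$ matrix. We now identify explanations under all global similarities, including reflections.

**Proposition 3.** *Let the motion be nondegenerate. Assume that the contact points do not all lie on one circle or line, and that no contact point stays on a fixed line. With arbitrary invertible gains:*

*(a) If no body point stays on a fixed line, the explanations are the true one and the cognates at circle points that are not contact points. There are at most three.*

*(b) If some body point stays on a fixed line, there are infinitely many explanations.*

In space, write $p_i=p+Rr_i$ with $R(t)\in SO(3)$. Let each gain be a positive multiple of a rotation, and define explanations as before.

**Proposition 4.** *Suppose that $n\ge5$, no four contact points are coplanar, and the constant $1$ and the twelve entries of $p$ and $R$ are linearly independent on $T$. Then the explanation is unique up to a global similarity.*

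The planar analogue fails for every $n$. The motion in Section VIII has $1,p,\bar p,e,\bar e$ independent, yet in Model S it has a cognate for every grasp that avoids the body origin.

## VII. Decentralized Control for Identifiability

The control rule in [1] has all agents apply the same force, which presupposes a common frame. For identifiability on a finite window, the forces need not agree.

**Proposition 5.** *In Model H or S, let each agent hold $h_i$ constant and set $\tau_i=0$. Suppose that*
$$\sum_if_i\ne0,\qquad \sum_i\operatorname{Im}\big[\overline{(p_i(0)-p_C(0))}f_i\big]\ne0.\tag{13}$$
*Then the hypotheses of Result 4 hold for every $t_f>0$. For any fixed load, gains and initial state, (13) holds almost surely if the $h_i$ are drawn independently from distributions with densities.*

## VIII. A Worked Example

Let $n\ge3$ agents be evenly spaced on a circle of radius $1$ m around the center of mass, so that $r_C=0$, $|r_i|=1$ and $\sum_ir_i=0$. Take $m=50$ kg, $J=25$ kg m² and $g_i=1$, and set
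$$p=3\exp(\iota t^3),\qquad e=\exp(\iota t^2),\qquad f_i=\frac{50\ddot p+25r_i\ddot e}{n},\qquad\tau_i=0.$$
Then (1) holds and $\sigma\equiv0$. The cognate at $0$ has $g_i'=r_i$, $p_i'=e+\bar r_ip$ and $f_i'=\bar r_if_i$. It satisfies $\sum_if_i'=25\ddot e$ and $\sum_i\bar r_i'f_i'=450\,\ddot e'$, in agreement with (11).

| | True load | Cognate |
|---|---|---|
| Radius of the grasp | 1 m | 3 m |
| Radius of the center's path | 3 m | 1 m |
| Angular rate | $2t$ | $3t^2$ |
| Mass | 50 kg | 25 kg |
| Inertia | 25 kg m² | 450 kg m² |

Both columns belong to Model H, and they produce identical readings at every agent and every instant. The motion is rich, because $1$, $t^2$, $t^4$, $t^3\cos(t^2-t^3)$ and $t^3\sin(t^2-t^3)$ are independent. Adding any squeeze to the true forces therefore rules out the cognate.

## IX. Conclusions

With constant private frames and exact data, the contact velocities of a nondegenerate planar motion determine the frames and the grasp up to at most two cognate loads. Without torques or mean pressure, these cognates also fit the forces. A random constant push almost surely avoids them.

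We have not analyzed noise or run simulations. Short windows and nearly circular paths should be expected to make (8) poorly conditioned. Error bounds and drifting frames remain open.

## Proofs of the Propositions

**Proof of Proposition 1.** We examine complex configurations at infinity, a technique from linkage theory surveyed in [12].

Suppose that $s_1,s_2,s_3$ are distinct circle points. Put $e_0=e$ and $e_k=e_{s_k}$. Modulo constants, these four functions are pairwise independent vectors in the two-dimensional space spanned by $p$ and $e$. Each three-element set $\Lambda\subset\{0,1,2,3\}$ therefore satisfies a relation
$$\sum_{k\in\Lambda}a_{\Lambda k}e_k=b_\Lambda,\qquad\text{with all }a_{\Lambda k}\ne0.$$

We claim that $b_\Lambda\ne0$. Otherwise, writing $\Lambda=\{j,k,l\}$, we would have $|a_{\Lambda j}e_j/e_k+a_{\Lambda k}|=|a_{\Lambda l}|$. The ratio $e_j/e_k$ would lie on two circles with different centers, so it would take at most two values. By continuity it would be constant, contradicting pairwise independence.

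Let $V\subset\mathbb C^4\times\mathbb C^4$ be defined by the following equations, for all $k$ and $\Lambda$:
$$x_ky_k=1,\qquad \sum_{k\in\Lambda}a_{\Lambda k}x_k=b_\Lambda,\qquad \sum_{k\in\Lambda}\bar a_{\Lambda k}y_k=\bar b_\Lambda.$$
It contains the infinitely many points $x_k=e_k(t)$, $y_k=\bar e_k(t)$. A bounded complex affine algebraic set is finite, so $V$ is unbounded. It is also invariant under $(x,y)\mapsto(\bar y,\bar x)$. Hence $V$ contains a sequence along which every $x_k$ converges in $\mathbb C\cup\{\infty\}$, and the set $K$ of indices with infinite limit is nonempty.

The linear equation in $x$ excludes $|K\cap\Lambda|=1$. The linear equation in $y$ excludes $|K\cap\Lambda|=3$, because its left side would tend to zero. But if $|K|\le2$, some $\Lambda$ meets $K$ in exactly one index, and if $|K|\ge3$, some $\Lambda$ lies inside $K$. This is a contradiction. ∎

**Proof of Proposition 2.** Choose origins so that $s=0$ and $c=0$. Then $|p|=\rho$. Put $\mu=mr_C$ and $I=I_s$.

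Since $\bar e\ddot e=\iota\dot\omega-\omega^2$ and $\sum_i\tau_i=0$, the rotational equation in (1) and the definition (10) together say that
$$\sum_i\overline{(r_i-r_C)}f_i=J\ddot e+\sigma e.$$
So (1) holds if and only if, for some real function $\sigma$, necessarily the one in (10),
$$F_0:=\sum_if_i=m\ddot p+\mu\ddot e,\qquad F_1:=\sum_i\bar r_if_i=\bar\mu\ddot p+I\ddot e+\sigma e.\tag{14}$$

The cognate has $p'=\ell e$, $e'=p/\rho$, $r_i'=\ell\rho/r_i$ and $f_i'=\bar r_if_i/\ell$. Thus $\sum_if_i'=F_1/\ell$ and $\sum_i\bar r_i'f_i'=\rho F_0$. Put $\mu'=m'r_C'$ and $I'=J'+m'|r_C'|^2$. Applying (14) to the cognate shows that it satisfies (1) exactly when, for some real function $\sigma'$,
$$F_0=\frac{I'}{\rho^2}\ddot p+\frac{\ell\bar\mu'}{\rho}\ddot e+\frac{\sigma'}{\rho^2}p,\qquad F_1=\frac{\ell\mu'}{\rho}\ddot p+\ell^2m'\ddot e.\tag{15}$$

(a) If $\sigma\equiv0$, then (15) holds with $m'=I/\ell^2$, $\mu'=\rho\bar\mu/\ell$, $I'=m\rho^2$ and $\sigma'=0$. These values give (11), and both $m'$ and $J'$ are positive.

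(b) Suppose that (15) holds. Put $A=m-I'/\rho^2$, $B=\mu-\ell\bar\mu'/\rho$ and $D=I-\ell^2m'$. Subtracting (15) from (14) gives
$$A\ddot p+B\ddot e=\sigma'p/\rho^2,\qquad \bar B\ddot p+D\ddot e=-\sigma e.$$
Multiply these by $\bar{\dot p}$ and $\bar{\dot e}$ respectively, add them, and take real parts. The right side vanishes because $|p|$ and $|e|$ are constant. Hence
$$A|\dot p|^2+2\operatorname{Re}(B\,\bar{\dot p}\dot e)+D|\dot e|^2$$
is constant. Richness forces $A=B=D=0$, so $\sigma\equiv0$. ∎

**Proof of Proposition 3.** Products of vectors in $\mathbb C^n$ are taken entrywise, and $\mathbf 1$ is the vector of ones.

(a) Consider a relation $\operatorname{Re}(\xi p+\zeta e)=\text{const}$. If $\xi\ne0$, it puts $P_{\zeta/\xi}$ on a line. If $\xi=0$ and $\zeta\ne0$, it makes $e$ constant. Both are excluded, so $1,p,\bar p,e,\bar e$ are independent.

Any explanation has $p_i'=u_ip_i+v_i\bar p_i+b_i$, with constants satisfying $|u_i|\ne|v_i|$. The vector $(p_i'(t))_i$ stays in the two-dimensional space $U=\operatorname{span}_{\mathbb C}(\mathbf 1,r')$. By independence, $U$ contains $u$, $ur$, $v$ and $v\bar r$. After a global reflection if necessary, $u\neq0$.

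The $r_i'$ are distinct, so a nonzero vector of $U$ has at most one zero entry. The hypotheses imply $n\ge4$. Thus $u$ and $ur$ are independent and span $U$. As $\mathbf 1\in U$, no entry of $u$ vanishes.

Write $v=u(\alpha+\beta r)$ and $v\bar r=u(\xi+\zeta r)$. Then
$$\beta|r_i|^2+\alpha\bar r_i-\zeta r_i-\xi=0\quad\text{for all }i.$$
If $(\alpha,\beta)\ne(0,0)$, the real or imaginary part of this equation puts all contact points on one circle or line. So $v=0$. We are now in the situation of (5), and Section IV-B and Proposition 1 apply. Conversely, (4) still defines explanations.

(b) Choose coordinates so that the body origin stays on the real axis. Then $p$ is real and every $r_i\ne0$. For small real $\varepsilon$, put
$$p'=p+\varepsilon\operatorname{Re}e,\qquad e'=e,\qquad r_i'=r_i-\varepsilon r_i\operatorname{Re}(1/r_i).$$
The $r_i'$ are distinct. Consider the real-linear maps $\mathbb R\times\mathbb C\to\mathbb C$ given by
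$$(x,y)\mapsto x+r_iy,\qquad (x,y)\mapsto x+\varepsilon\operatorname{Re}y+r_i'y.$$
Both are onto and both vanish at $(1,-1/r_i)$, so they have the same kernel. Therefore $p_i'$ is a fixed invertible linear image of $p_i$, and we have an explanation.

The vectors $\mathbf 1$, $r$ and $r\operatorname{Re}(1/r)$ are independent. Otherwise $\operatorname{Re}(1/r_i)=\alpha/r_i+\beta$ for all $i$, which puts the $1/r_i$ on a line and the $r_i$ on a circle or line. Different values of $\varepsilon$ thus give grasps that are not related by an orientation-preserving similarity. Allowing reflections identifies at most two values with each other, so infinitely many explanations remain. ∎

**Proof of Proposition 4.** Write $p_i'=U_ip_i+b_i$, where each $U_i$ is a positive multiple of a rotation.

Take any five agents. Their points $r_i$ have an affine dependence $\nu$, unique up to scale, with no zero entry. Their points $r_i'$ have some nonzero affine dependence $\nu'$, so $\sum_i\nu_i'p_i'=0$. Independence of the entries of $p$ and $R$ gives
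$$\sum_i\nu_i'U_i=0,\qquad\sum_i\nu_i'(r_i)_kU_i=0\quad(k=1,2,3).$$
Hence $\nu_i'U_i=\nu_iW$ for a single matrix $W$. Some $\nu_i'$ is nonzero, so $W$ is invertible and all $\nu_i'$ are nonzero. These five $U_i$ are therefore proportional, with positive ratios because their determinants are positive. After a global similarity, $U_i=\lambda_i\,\mathrm{Id}$ with $\lambda_i>0$ for every agent.

Suppose that some four of the $\lambda_i$ are not all equal. For real weights $\eta_i$ on these agents with $\sum_i\eta_i=0$, the vectors
$$y_\eta=\sum_i\eta_ip_i'=\alpha p+Rs+c,\qquad(\alpha,s)=\sum_i\eta_i\lambda_i(1,r_i),$$
have constant mutual inner products, by rigidity. The map $\eta\mapsto(\alpha,s)$ is injective, and $\alpha$ is not identically zero.

Choose two weight vectors with $\alpha=0$ and independent values $s_1,s_2$. For each, the constant norm makes $c^\top Rs_k$ constant, so $c=0$ by independence. Choose a third with $\alpha=1$, giving $y=p+Rs_0+c_0$. Then $R^\top y$ has constant norm and constant inner products with $s_1$ and $s_2$. It takes at most two values, so by continuity it equals a constant $y_0$. Now $p+R(s_0-y_0)+c_0=0$, contradicting independence.

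Thus all $\lambda_i$ are equal, and we may take them to be $1$. Finally, $|R(r_i-r_j)+b_i-b_j|$ is constant. So $(b_i-b_j)^\top R(r_i-r_j)$ is constant, and independence gives $b_i=b_j$. ∎

**Proof of Proposition 5.** The forces are constant. Write $e=\exp(\iota\varphi)$. Then (1) becomes
$$m\ddot p_C=\sum_if_i,\qquad J\ddot\varphi=\operatorname{Im}\Big(\exp(-\iota\varphi)\sum_i\overline{(r_i-r_C)}f_i\Big).$$
The right sides are bounded and analytic, so the solution on $T$ extends to a real-analytic solution on $\mathbb R$. Every body point stays at a constant distance from $p_C$. By the first condition in (13), $|P_s(t)|$ therefore grows quadratically for every $s$.

An identity $|P_s-c|^2=\rho^2$ with $\rho\ge0$, or an identity $\ddot P_s=0$, would extend from $T$ to $\mathbb R$ and contradict this growth. So no body point is fixed, moves on a circle, or has constant velocity.

The second condition in (13) gives $\dot\omega(0)\neq0$. Hence $\omega$ is not constant and the motion is not a translation. Result 1 now gives a unique explanation.

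Each condition in (13) fails only on a proper real subspace of the vectors $(h_1,\dots,h_n)$. For the second condition, this uses the fact that some contact point differs from the center of mass. Both subspaces have probability zero. ∎
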